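# Strong selection consistency for high dimensional linear models: Counterexamples and a short proof for solo spike and slab priors

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper examines the theorem of Chen and Walker (2019) that marginal solo spike and slab priors achieve strong selection consistency. The theorem cannot be proved as stated, because it is false: there are designs satisfying all of its conditions on which the posterior probability of the true model tends to zero. The stated rates also fail. We give a short proof of a corrected theorem, using the mean value theorem, one concentration bound and one Gaussian integral. The correction adds a separation condition, which is necessary for the published conclusions, and a requirement on the width of the slab. It weakens the remaining hypotheses and allows the number of covariates to be $e^{o(n)}$, whereas the published conditions force it to be $O(n)$.

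**Keywords and phrases:** Bayesian variable selection, spike and slab priors, strong selection consistency, ridge regression, counterexample.

**Contents:** 1. Introduction. 2. The model. 3. Posterior inference. 4. Main results. 5. Counterexamples. 6. Choice of tuning parameters. 7. Discussion. Appendix A: Proofs.

## 1. Introduction

Consider the problem of finding the nonzero coefficients in the Gaussian linear model

$$Y=X\beta^*+\sigma\epsilon,\qquad \epsilon\sim \mathbf N(0,I_n),\tag{1}$$

where $X$ is an $n\times p$ matrix and $p$ may exceed $n$. A Bayesian method has *strong selection consistency* if the posterior probability of the true model converges to one in probability. Narisetty and He [4] established this for Gaussian spike and slab priors whose variances depend on $n$. Their posterior ranges over $2^p$ models and is explored by Gibbs sampling.

Sampling can be avoided by treating one coefficient at a time, as in the approximations of [6]. Chen and Walker [2] place the spike and slab prior on a single coefficient and a ridge prior on the others, which gives each inclusion probability in closed form. Their main result, Theorem 2 of [2], asserts strong selection consistency for this procedure, together with a rate. We know of no other proof of it and no published correction.

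Both assertions of that theorem are false under its hypotheses, as Section 5 shows. What we prove is therefore a corrected theorem. It has additional hypotheses and a different rate, and we show that none of these changes can be omitted. No lemma of [2] is used.

Several ingredients come from earlier work. The closed form for the odds is from [2], and we rederive it. Related posterior ratios are expressed through ridge partial correlations in [7], and those correlations are used for screening in [8]. Our separation condition is in the spirit of the necessary and sufficient condition for linear screening in [9]. The cancellation in our first counterexample is a ridge version of a known difficulty for marginal screening [3]. Summing expectations of posterior probabilities, instead of stochastic orders, is the approach of Rossell [5]. The need for the slab to widen with $p$ is explained in [4, Section 3.3].

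Section 2 sets out the model and Section 3 derives a representation of the posterior odds. Section 4 states the published claim and the corrected theorems. Section 5 gives the counterexamples, Section 6 treats the choice of prior, and Section 7 concludes. Proofs of the lemmas, theorems and corollaries are in the Appendix.

## 2. The model

The design is nonrandom and $p=p_n\to\infty$. Its columns $x_j$ are centered, with $\|x_j\|^2=n$. We write $\rho_{jk}=x_j^Tx_k/n$, $X_{[-j]}$ for $X$ without column $j$, and $\|X\|$ for the operator norm. The true $\sigma>0$ is fixed. The set $S^*=\{j:\beta_j^*\ne0\}$ has fixed size and the coefficients are bounded, so $\|X\beta^*\|^2=O(n)$. Let $T_j=\mathbb I\{j\in S^*\}$.

The working model for covariate $j$, with variance parameter $v$, is

$$
\begin{aligned}
&Y\mid\beta,v\sim\mathbf N(X\beta,vI),\qquad \beta_{-j}\mid v\sim\mathbf N(0,v\tau_n^2I),\\
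&\beta_j\mid (Z_j=k,v)\sim\mathbf N(0,v\tau_{kn}^2)\quad(k=0,1),\qquad Z_j\sim\text{Bernoulli}(q_n).
\end{aligned}\tag{2}
$$

The prior density of $v$ is proportional to $v^{-a-1}e^{-b/v}$, with fixed $a,b\ge0$. The analysis in [2] takes $a=b=0$.

We use $\Pi(\cdot\mid Y)$ for posterior probabilities, and $\mathbb P$ and $\mathbb E$ for the sampling law (1). The posterior odds and posterior error for covariate $j$ are

$$Q_j=\frac{\Pi(Z_j=1\mid Y)}{\Pi(Z_j=0\mid Y)},\qquad m_j=\Pi(Z_j\ne T_j\mid Y).$$

The $p$ working models determine only the marginals of $Z=(Z_1,\dots,Z_p)$. Every joint law with these marginals satisfies

$$\max_j m_j\le\Pi(Z\ne T\mid Y)\le\sum_j m_j.\tag{3}$$

We use only (3), so the theorems and the counterexamples hold for every such joint law.

## 3. Posterior inference

Define

$$A=(I+\tau_n^2XX^T)^{-1},\qquad A_j=(I+\tau_n^2X_{[-j]}X_{[-j]}^T)^{-1},\qquad s_j=x_j^TA_jx_j.$$

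The matrix $A_j$ is written $I-\tilde H_j$ in [2]. The odds depend on a score for each covariate, a common residual sum of squares, and a prior penalty:

$$z_j=\frac{x_j^TA_jY}{\sigma\sqrt{s_j}},\qquad R=\frac{Y^TAY+2b}{\sigma^2},\qquad L_n=\log\frac{\sqrt n\,\tau_{1n}}{q_n}.\tag{4}$$

The means of $z_j$ and $R/n$ are

$$\theta_j=\frac{x_j^TA_jX\beta^*}{\sigma\sqrt{s_j}},\qquad \omega_n=\frac{\operatorname{tr}A}{n}+\frac{(X\beta^*)^TAX\beta^*+2b}{n\sigma^2}.\tag{5}$$

Since $A_j^2\preceq A_j$, each $z_j$ is normal with variance at most one.

Our standing hypothesis is

$$n\tau_{0n}^2\to0,\quad n\tau_{1n}^2\to\infty,\quad q_n\asymp p^{-1},\quad L_n=o(n),\quad \tau_n^2\|X\|^2=O(1).\tag{H}$$

It gives $\kappa I\preceq A\preceq A_j\preceq I$ for a constant $\kappa>0$, and

$$\kappa n\le s_j\le n,\qquad \omega_n\asymp1,\qquad L_n\to\infty,\qquad \log p=o(n).\tag{6}$$

The first lemma covers active and inactive covariates with a single formula.

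**Lemma 1.** *Under (H), almost surely and for all $j$,*

$$\log Q_j=-L_n+O(1)+(1+o(1))\frac{nz_j^2}{2D_j},\qquad\text{where } D_j>0\text{ and }|D_j-R|\le z_j^2.\tag{7}$$

*The $O(1)$ and $o(1)$ terms are nonrandom and uniform in $j$.*

The second lemma controls the random quantities in (7).

**Lemma 2.** *Under (H), for each $\eta>0$ there is $c>0$ such that, for large $n$, the event*

$$G_\eta=\Big\{\max_j|z_j-\theta_j|\le\eta\sqrt n,\quad |R/n-\omega_n|\le\eta\Big\}$$

*has probability at least $1-e^{-cn}$.*

These two lemmas suffice for the main theorems. The next one is used for the converse statements.

**Lemma 3.** *Assume (H), and let $j=j_n$ be nonrandom. Along any subsequence:*

*(a) if $\liminf|\theta_j|/\sqrt n>0$, then $Q_j\to\infty$ in probability;*

*(b) if $\theta_j=o(\sqrt n)$, then $\log Q_j=-L_n+O_P(1+\theta_j^2)$.*

Chen and Walker also standardize $Y$, which changes none of our conclusions in their setting. Centering replaces $\epsilon$ by its projection on $\mathbf 1^\perp$. Since $A\mathbf 1=A_j\mathbf 1=\mathbf 1$, this leaves $z_j$ unchanged and lowers $\omega_n$ by $1/n$, and the same proofs apply. When $b=0$, rescaling $Y$ leaves $Q_j$ unchanged, by (15) below.

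## 4. Main results

We begin with the hypotheses of [2].

**Condition 1.** *Dimension: $p>n$ and $\log p=o(n)$.*

**Condition 2.** *Prior parameters:*

*(a) $n\tau_{0n}\to0$, $n\tau_{1n}^2\to\infty$, $\log(\tau_{1n}/\tau_{0n})=o(n)$ and $q_n\sim p^{-1}$;*

*(b) $\tau_n^2=O(1/n)$ and*

$$\max_{j\notin S^*,\,k\in S^*}\left|\frac{\rho_{jk}}{1+\sum_{l\ne j,k}\rho_{kl}}\right|=O(\sqrt n\,\tau_n^2).\tag{8}$$

**Condition 3.** *Design: the largest eigenvalue of $X^TX/n$ is bounded.*

Call $(\tau_{0n},\tau_{1n},q_n)$ *admissible* if it satisfies Condition 2(a). In that case $1\le\sqrt n\tau_{1n}\le\tau_{1n}/\tau_{0n}$ for large $n$, so $\log p=o(n)$ gives $L_n=o(n)$. Hence Conditions 1–3 imply (H). They also force $p=O(n)$, because $X^TX/n$ has trace $p$ and rank at most $n$.

Theorem 2 of [2] claims that Conditions 1–3 imply

$$\Pi(Z=T\mid Y)\xrightarrow{\ \mathbb P\ }1\tag{9}$$

and, for each cutoff $0<\xi<1$,

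$$\mathbb P\big[\Pi(Z_j=T_j\mid Y)>\xi\text{ for all }j\big]\ge1-O(\tau_{0n}/\tau_{1n}).\tag{10}$$

These claims are derived from Theorem 1 of [2]. That theorem asserts $m_j=O_P(q_n\tau_{0n}/\tau_{1n})$ for inactive $j$, and a bound amounting to $m_j=O_P(e^{-cn})$ for active $j$.

The following requirement on the design is missing from Conditions 1–3.

**Condition 4.** *Separation: $\max_{j\notin S^*}|\theta_j|=o(\sqrt n)$, and there is $\gamma>0$ such that $|\theta_j|\ge\gamma\sqrt n$ for all $j\in S^*$ and all large $n$.*

Corollary 1 shows that this condition is necessary, and Corollary 2 derives it from assumptions on the correlations. We first state the bounds for individual covariates.

**Theorem 1.** *Assume (H) and Condition 4, and fix $0<w<\liminf\omega_n$. There are $c,C>0$ such that, for large $n$, with probability at least $1-e^{-cn}$,*

$$m_j\le C\,\frac{q_n}{\sqrt n\,\tau_{1n}}\,e^{z_j^2/(2w)}\qquad\text{for all }j\notin S^*,\tag{11}$$

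$$m_j\le e^{-cn}\qquad\text{for all }j\in S^*.\tag{12}$$

The factor $e^{-L_n}=q_n/(\sqrt n\tau_{1n})$ in (11) cannot be improved. The last term of (7) is nonnegative for large $n$, so every inactive $m_j$ is at least a constant multiple of this factor. Its ratio to $q_n\tau_{0n}/\tau_{1n}$ is $1/(\sqrt n\tau_{0n})\to\infty$. Thus the inactive rate in Theorem 1 of [2] fails on every design satisfying Conditions 1–3.

The next theorem replaces (9) and (10).

**Theorem 2.** *Assume (H) and Condition 4. Fix $0<\alpha<w<\liminf\omega_n$ and put*

$$r_n=\left(\frac{q_n}{\sqrt n\,\tau_{1n}}\right)^{\alpha}\sum_{j\notin S^*}\exp\left\{\frac{\alpha\theta_j^2}{2(w-\alpha)}\right\}.\tag{13}$$

*Then, for each $0<\xi<1$,*

$$\mathbb P\big[\Pi(Z_j=T_j\mid Y)>\xi\text{ for all }j\big]\ge1-O(r_n).$$

*If $\alpha\le1$, then also $\mathbb E\,\Pi(Z\ne T\mid Y)=O(r_n)$, so strong selection consistency (9) holds whenever $r_n\to0$.*

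Section 6 shows that an admissible prior with $r_n\to0$ always exists under these assumptions. The published rate (10) is recovered whenever $r_n=O(\tau_{0n}/\tau_{1n})$.

## 5. Counterexamples

Let $e_1,\dots,e_{n-1}$ be orthogonal vectors in $\mathbf 1^\perp$, each of squared norm $n$. The *base design* has $p=n+1$ columns:

$$x_j=e_j\quad(j\le n-1),\qquad x_n=\frac{e_{n-2}+e_{n-1}}{\sqrt2},\qquad x_{n+1}=\frac{e_{n-2}-e_{n-1}}{\sqrt2}.$$

It has $\|X\|^2=2n$. Each example changes at most one column, so $\|X\|^2\le3n$ and Conditions 1 and 3 hold. We take $\sigma=1$ throughout.

The discussion in [2] also reads Condition 3 as bounding the nonzero eigenvalues from below, and the examples satisfy this too. A changed column has correlation at least $1/\sqrt3$ with the one it replaces. Hence the matrix of $x_1,\dots,x_{n-1}$ in the basis $(e_j)$ has an inverse of norm at most $1+2\sqrt3$.

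**Example 1: an active covariate is lost.** Replace $x_2$ by $(e_1+\sqrt3e_2)/2$. Take

$$\beta^*=(2,-7,0,\dots,0)^T,\qquad\tau_n^2=1/n,$$

and any admissible prior. Active and inactive columns are orthogonal, so the left side of (8) is zero and Conditions 1–3 hold.

On the span of $x_1$ and $x_2$, the matrix $A_1$ acts as $I-x_2x_2^T/(2n)$. Since $x_1^Tx_2=n/2$, we get $A_1x_1=x_1-x_2/4$, and

$$x_1^TA_1X\beta^*=2\cdot\frac{7n}{8}-7\cdot\frac n4=0.$$

Thus $\theta_1=0$, and Lemma 3(b) gives $Q_1\to0$ in probability. By (3),

$$\Pi(Z=T\mid Y)\xrightarrow{\ \mathbb P\ }0.$$

The probability in (10) also tends to zero. This disproves both parts of Theorem 2 of [2]. The proof there drops the contribution of the other active covariates to $x_j^TA_jY$, although it can be of order $n$.

**Example 2: an inactive covariate is selected.** This example involves no exact cancellation. In the base design, replace $x_1$ by

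$$x_1=\frac{e_1+e_2+\bar e}{\sqrt3},\qquad \bar e=\frac1{\sqrt{n-5}}\sum_{l=3}^{n-3}e_l.$$

Take $S^*=\{1\}$, any fixed $\beta_1^*\ne0$, $\tau_n^2=1/n$ and any admissible prior. Each denominator in (8) is at least $(n-6)/\sqrt{3(n-5)}$, so Conditions 1–3 hold.

Let $B=I+n^{-1}\sum_{l\ge3}x_lx_l^T$. This matrix fixes $e_1$ and $e_2$ and doubles $\bar e$, so $x_1^TB^{-1}x_1=5n/6$. Since $A_2^{-1}=B+x_1x_1^T/n$,

$$A_2x_1=\frac{B^{-1}x_1}{1+5/6},\qquad x_2^TA_2x_1=\frac{6n}{11\sqrt3}.$$

Hence $|\theta_2|\asymp\sqrt n$. Lemma 3(a) gives $Q_2\to\infty$, and again $\Pi(Z=T\mid Y)\to0$ in probability.

This also refutes Lemma 3 of [2], which claims $x_2^TA_2x_1=O(\sqrt n)$. Its proof evaluates the $k$th entry of a vector–matrix product as the $k$th entry of the vector times a row sum of the matrix.

**Example 3: separation alone is not enough.** Use the base design with

$$S^*=\{1\},\qquad\beta_1^*=1,\qquad\tau_n^2=t/n,\qquad\tau_{1n}^2=n,\qquad q_n=1/p.$$

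Here $t>0$ is fixed and $\tau_{0n}$ is any admissible choice, such as $n^{-2}$. The left side of (8) is zero, $\theta_1=\sqrt n$, and $\theta_j=0$ for $j>1$. So Conditions 1–4 all hold.

Let $P_n$ be the probability that $\Pi(Z_j=T_j\mid Y)\le\xi$ for some $j$. The Appendix shows that, for every $0<\xi<1$,

$$P_n=n^{-\frac{3-t}{1+t}+o(1)}\quad\text{if }t<3,\qquad\qquad P_n\to1\quad\text{if }t>3.$$

For $t>3$, it follows from (3) that $\Pi(Z=T\mid Y)\to0$ in probability. A further requirement such as $r_n\to0$ is therefore needed.

For $t=1$, we have $P_n=n^{-1+o(1)}$, whereas (10) claims $P_n=O(\tau_{0n}/\tau_{1n})=o(n^{-3/2})$. So the rate must change even when selection is consistent. For every $t<3$, the exponent of $P_n$ is the one given by Theorem 2 as $\alpha\uparrow\lim\omega_n$.

## 6. Choice of tuning parameters

The first corollary identifies exactly when an admissible prior can deliver the qualitative conclusions of [2].

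**Corollary 1.** *Suppose $\log p=o(n)$ and $\tau_n^2\|X\|^2=O(1)$. The following are equivalent:*

*(i) Condition 4 holds.*

*(ii) For some admissible prior, (9) holds and $\max_{j\in S^*}m_j=O_P(e^{-cn})$ for some $c>0$.*

*Under (i), the conclusions in (ii) hold for every admissible prior with*

$$\log p+\max_{j\notin S^*}\theta_j^2=o\big(\log(n\tau_{1n}^2)\big).$$

The second corollary replaces Condition 4 by assumptions on the correlations. It uses a marginal signal condition of the kind found in [3]:

$$S^*\ne\emptyset,\qquad\liminf_n\,\min_{j\in S^*}\Big|\sum_{k\in S^*}\rho_{jk}\beta_k^*\Big|>0.\tag{14}$$

**Corollary 2.** *Assume (H), (14) and*

$$\delta_n:=\tau_n^2\|X\|^2+\max_{j\notin S^*,\,k\in S^*}|\rho_{jk}|\to0.$$

*Then, for a constant $C$,*

$$\mathbb E\,\Pi(Z\ne T\mid Y)=O\left(\frac{e^{Cn\delta_n^2}}{\sqrt n\,\tau_{1n}}\right).$$

*In particular, Conditions 1–3, together with (14) and $\tau_n^2=O(n^{-3/2})$, imply $\mathbb E\,\Pi(Z\ne T\mid Y)=O(1/(\sqrt n\tau_{1n}))\to0$.*

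The last statement restores (9) for every spike and slab allowed in [2].

Corollary 2 also covers nearly exponential dimension. Every design has $\|X\|^2\le np$, so the choice $\tau_n^2=n^{-3/2}/p$ gives $\tau_n^2\|X\|^2\le n^{-1/2}$. Suppose that $\log p=o(n)$, that (14) holds, and that correlations between active and inactive columns are $O(\sqrt{(\log p)/n})$. Then $n\delta_n^2=O(\log p)$. Hence (9) holds with $\tau_{0n}=n^{-2}$, $q_n=1/p$ and $n\tau_{1n}^2=p^K$, for a large enough constant $K$.

## 7. Discussion

By (7), the solo spike and slab procedure compares a squared ridge score with the penalty $L_n$. It can fail because ridge bias hides an active covariate, because ridge bias promotes an inactive one, or because the penalty is too small for the largest noise score. Conditions 1–3 exclude none of these, and Examples 1–3 exhibit them in turn.

The proof of the corrected theorem consists of Lemmas 1 and 2 and the two short arguments for Theorems 1 and 2. It needs no singular value decomposition and no analysis of the posterior means or Student mixtures used in [2]. Corollary 1 characterizes the existence of a successful prior. For a given prior, $r_n\to0$ is a sufficient condition, sharp in the exponent in Example 3, and we do not claim that it is always necessary.

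## Appendix A: Proofs

**Proof of Lemma 1.** Fix $j$. For $g\ge0$ put

$$V_g=A_j^{-1}+gx_jx_j^T,\qquad h(g)=\frac{gs_j}{1+gs_j},\qquad f(h)=\frac{Y^TA_jY+2b}{\sigma^2}-hz_j^2.$$

The formulas for the determinant and inverse of a rank one update give

$$\det V_g=(1+gs_j)\det V_0,\qquad Y^TV_g^{-1}Y+2b=\sigma^2f(h(g)).$$

In particular, $f>0$ on $[0,1)$ almost surely, and $R=f(h(\tau_n^2))$.

Given $Z_j=k$ and $v$, model (2) has $Y\sim\mathbf N(0,vV_g)$ with $g=\tau_{kn}^2$. Integrating out $v$ gives a marginal likelihood proportional to $(\det V_g)^{-1/2}(Y^TV_g^{-1}Y+2b)^{-n/2-a}$. With $h_k=h(\tau_{kn}^2)$, it follows that

$$\log Q_j=\log\frac{q_n}{1-q_n}-\frac12\log\frac{1+s_j\tau_{1n}^2}{1+s_j\tau_{0n}^2}+\Big(\frac n2+a\Big)\log\frac{f(h_0)}{f(h_1)}.\tag{15}$$

By (H) and (6), the first two terms sum to $-L_n+O(1)$, and $h_1-h_0\to1$, uniformly in $j$. By the mean value theorem, the last logarithm is $(h_1-h_0)z_j^2/D_j$, where $D_j$ is a value of $f$ on $[0,1)$. Since $R$ is another such value and $f$ has slope $-z_j^2$, we have $|D_j-R|\le z_j^2$. ∎

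**Proof of Lemma 2.** We use Gaussian concentration [1, Theorem 5.6]: if $F:\mathbb R^n\to\mathbb R$ is 1-Lipschitz, then

$$\mathbb P(|F(\epsilon)-\mathbb EF(\epsilon)|>u)\le2e^{-u^2/2}\qquad(u>0).$$

Integrating this bound gives $\operatorname{Var}F(\epsilon)\le4$.

Because $A,A_j\preceq I$, each of $z_1,\dots,z_p$ and $\sqrt R$ is a 1-Lipschitz function of $\epsilon$. The variance bound gives $|\mathbb E\sqrt R-\sqrt{n\omega_n}|\le2$. Hence, outside an event of probability at most $2(p+1)e^{-\zeta^2n/2}$,

$$\max_j|z_j-\theta_j|\le\zeta\sqrt n,\qquad|\sqrt{R/n}-\sqrt{\omega_n}|\le\zeta+2/\sqrt n.$$

Take $\zeta>0$ small, and use $\omega_n=O(1)$ and $\log p=o(n)$. ∎

**Proof of Lemma 3.** We have $z_j=\theta_j+O_P(1)$, and $R/n=\omega_n+o_P(1)$ by Lemma 2.

In case (a), $z_j^2/D_j\ge z_j^2/(R+z_j^2)$ exceeds a positive constant with probability tending to one. Since $L_n=o(n)$, (7) gives $Q_j\to\infty$ in probability.

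In case (b), $D_j/n=\omega_n+o_P(1)$, so the last term of (7) is $O_P(1+\theta_j^2)$. ∎

**Proof of Theorem 1.** Choose $w'$ with $w<w'<\liminf\omega_n$. Then choose $0<\eta<\gamma/2$ with $\eta+4\eta^2<\liminf\omega_n-w'$. Work on the event $G_\eta$ of Lemma 2, with $n$ large.

If $j\notin S^*$, then $|z_j|\le2\eta\sqrt n$, so $D_j\ge R-z_j^2\ge nw'$. By (7),

$$m_j\le Q_j\le Ce^{-L_n+z_j^2/(2w)}.$$

If $j\in S^*$, then $z_j^2\ge\gamma^2n/4$ while $R=O(n)$. Thus $z_j^2/D_j\ge z_j^2/(R+z_j^2)$ is bounded away from zero. Since $L_n=o(n)$, (7) gives $m_j\le1/Q_j\le e^{-cn}$ for some $c>0$. ∎

**Proof of Theorem 2.** If $z\sim\mathbf N(\theta,s^2)$ and $0<\lambda<1$, $s^2\le1$, completing the square gives

$$\mathbb Ee^{\lambda z^2/2}=(1-\lambda s^2)^{-1/2}\exp\left\{\frac{\lambda\theta^2}{2(1-\lambda s^2)}\right\}.$$

This is largest at $s^2=1$. Apply it to (11) with $\lambda=\alpha/w$, and use $m_j\le1$ outside the event of Theorem 1. We obtain

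$$\mathbb E\sum_jm_j^\alpha\le C^\alpha(1-\alpha/w)^{-1/2}\,r_n+|S^*|e^{-\alpha cn}+pe^{-cn}=O(r_n),$$

because $p=e^{o(n)}$ and $r_n\ge e^{-\alpha L_n}=e^{-o(n)}$.

By Markov's inequality, $\mathbb P(\max_jm_j\ge1-\xi)=O(r_n)$, which is the first assertion. If $\alpha\le1$, then $m_j\le m_j^\alpha$, and (3) gives the second. ∎

**Calculation for Example 3.** All but three eigenvalues of $A$ equal $1/(1+t)$, and $Ax_1=x_1/(1+t)$. Hence $\omega_n\to\omega=2/(1+t)$. Also $L_n=2\log n+o(1)$. Theorem 2 gives $P_n=O(n^{1-2\alpha})$ for every $0<\alpha<\omega$.

For the lower bound, note that $A_jx_j=x_j$ for $2\le j\le n-3$. The corresponding $n-4$ scores $z_j=e_j^T\epsilon/\sqrt n$ are therefore independent standard normals.

Fix $u>u'>\omega$. For small $\eta$ and large $n$, each of these indices has $D_j\le R+z_j^2\le nu'$ on $G_\eta$. If in addition $z_j^2>4u\log n$, then (7) gives

$$\log Q_j\ge(2u/u'-2-o(1))\log n\to\infty.$$

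The normal tail satisfies $\mathbb P(z_j^2>4u\log n)=n^{-2u+o(1)}$. Consequently

$$P_n\ge1-\big(1-n^{-2u+o(1)}\big)^{n-4}-e^{-cn}.$$

If $t>3$, then $\omega<1/2$, and choosing $u<1/2$ gives $P_n\to1$. If $t<3$, then $u>1/2$ and the lower bound is $n^{1-2u+o(1)}$. Letting $u\downarrow\omega$ and $\alpha\uparrow\omega$ gives the exponent $1-2\omega=-(3-t)/(1+t)$. ∎

**Proof of Corollary 1.** Under the stated assumptions, every admissible prior satisfies (H).

Assume (i), and let $M_n=\log p+\max_{j\notin S^*}\theta_j^2$, so that $M_n=o(n)$. If $M_n=o(\log(n\tau_{1n}^2))$, then for any $0<\alpha<\min(1,w)$,

$$\log r_n\le-\alpha L_n+O(M_n)\to-\infty.$$

Theorems 1 and 2 now give the conclusions in (ii). One such admissible prior is $\tau_{0n}=n^{-2}$, $q_n=1/p$ and $n\tau_{1n}^2=\exp\sqrt{nM_n}$.

Conversely, suppose Condition 4 fails, and take any admissible prior. Along a subsequence, one of two cases occurs.

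- There are inactive indices $j=j_n$ with $|\theta_j|/\sqrt n$ bounded away from zero. Lemma 3(a) gives $m_j\to1$ in probability, so (9) fails by (3).
- There are active indices $j=j_n$ with $\theta_j=o(\sqrt n)$. Lemma 3(b) gives $\log Q_j=o_P(n)$. Then $m_j=1/(1+Q_j)=e^{-o_P(n)}$, which is not $O_P(e^{-cn})$ for any $c>0$. ∎

**Proof of Corollary 2.** Both $\|I-A_j\|$ and $\|I-A\|$ are at most $\delta_n$. Hence, uniformly in $j$,

$$\frac{x_j^TA_jX\beta^*}{n}=\sum_{k\in S^*}\rho_{jk}\beta_k^*+O(\delta_n),\qquad\omega_n=1+\frac{\|X\beta^*\|^2}{n\sigma^2}+o(1).$$

The first relation gives $\max_{j\notin S^*}\theta_j^2=O(n\delta_n^2)$ and, with (14), Condition 4. By Cauchy–Schwarz, $\|X\beta^*\|^2/n\ge(x_j^TX\beta^*/n)^2$, so (14) also gives $\liminf\omega_n>1$. Theorem 2 with $\alpha=1$ proves the first bound.

Now assume Conditions 1–3. Then $p=O(n)$, and the rows of $X^TX/n$ have bounded Euclidean norm. By Cauchy–Schwarz, the denominators in (8) are $O(\sqrt n)$ in absolute value. Thus (8) gives $|\rho_{jk}|=O(n\tau_n^2)$, uniformly over $j\notin S^*$ and $k\in S^*$, and so $\delta_n=O(n\tau_n^2)$. If $\tau_n^2=O(n^{-3/2})$, then $n\delta_n^2=O(1)$, which gives the second bound. ∎
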